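# How Many Transformers Does It Take to Filter an Unseen System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer trained on length-$T$ output trajectories of $M$ random dynamical systems can predict the outputs of a system it has never seen. Balim, Du, Oymak and Ozay state that its excess risk decays as $1/\sqrt{MT}$ when the systems are stable and the transformer is robust. We show that no rule returning one member of the model class has this guarantee, and that the picture changes with two members. Two jointly trained transformers, combined by a scalar gate that reads the prompt, have excess risk $O(\sqrt{H/(MT)}+H/M)$ with probability $1-\delta$. Here $H=\log(3N/\delta)$ and $N$ is the covering number of the class. We assume no stability, mixing, robustness or realizability. For $k$ transformers, $2\le k\le N/2$, we show that the minimax excess risk is of order
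$$
\min\Big\{1,\ \sqrt{\frac{H}{MT}}+\frac{\log N}{M\log k}+\frac{\log(1/\delta)}{M}\Big\},
$$
with absolute constants in both directions. For low-dimensional families such as linear systems, adding one fixed filter gives the rate $\tilde O(1/\sqrt{MT})$ for all $M$ and $T$, and $\tilde O(1/(MT))$ for exp-concave losses.

**Index Terms.** Output prediction, in-context learning, aggregation, minimax rates.

## I. Introduction

Predicting the next output of a dynamical system is a classical task when a model is available. Without one, we can train a sequence model on many related systems and let it adapt to the new system through its prompt. Balim et al. [1] proposed this approach with transformers and found that it matches the Kalman filter on unseen linear systems.

Their main theorem bounds the excess risk on an unseen system by $\tilde O(\sqrt{\log N/(MT)})$. The factor $T$ says that each time step of a source trajectory is worth as much as a new source system. This cannot hold for one model selected from a class, because observing a system for longer says nothing about how common that system is.

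Two models, however, can be compared on the prompt itself. If their relative performance varies from system to system, following the better one gains something. If it does not vary, the training data rank them accurately. We turn this observation into optimal bounds.

**Contributions:** Let $u=\log(3/\delta)$ and $H=\log N+u$. We determine the minimax excess risk as a function of the number of transformers that are run on the target system (Theorems 1 and 3).

| Transformers | Minimax excess risk, when below 1 |
|---|---|
| $1$ | $\sqrt{H/M}$ |
| $2$ | $\sqrt{H/(MT)}+H/M$ |
| $2\le k\le N/2$ | $\sqrt{H/(MT)}+\log N/(M\log k)+u/M$ |

The upper bounds cover every loss allowed in [1] and use neither of its two assumptions. Their leading term is free of the stability constant, the robustness constant and the extra logarithms of [1]. The lower bounds hold under both assumptions. In particular, [1, Theorem 1] is false as stated, so the estimator has to change. Theorem 2 removes the terms that do not decay with $T$ when the family of systems is small.

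**Related Work:** The analysis in [1] extends that of Li et al. [2], and it is carried over to state-space models in [3]. Li et al. prove a $1/\sqrt{MT}$ rate on the *training* tasks. For unseen tasks their rate depends only on $M$, and they note that longer sequences typically do not help.

Rates in $MT$ are also known in more structured settings:

- squared loss with i.i.d. prompts, measured against the Bayes predictor up to an approximation term [4];
- well-specified parametric models [5];
- mixing Markov data [6];
- Bayesian prediction with a known prior [7].

We instead compete with the best member of an arbitrary class, with leading constant one. That transformers can select among algorithms in context is shown in [8].

Our tools come from aggregation theory. The gate is exponential weighting [9]. Our pair objective and its analysis adapt the star algorithm and Q-aggregation [10]–[12]. Those methods need a curved loss, whereas here the gate supplies the curvature. The benefit of following the better of two experts appears in online learning in [13].

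The weighting step for large $k$ is the soft-Bayes update [14], analyzed in the manner of [15]. Used directly, it gives a mixture that runs all $N$ models, and $N$ is exponential in the number of parameters. We reduce this to $k$ models through a version of Maurey's sampling argument that has no additive error. To our knowledge, the guarantee for a fixed number of models and its optimal dependence on that number are new.

## II. Problem Setup

We use the model of [1]. A target system $\mathcal S_0$ and source systems $\mathcal S_1,\dots,\mathcal S_M$ are drawn independently from $\mathcal D_{sys}$. Each has the form
$$
x_{t+1}=f(x_t)+w_{t+1},\qquad y_t=g(x_t)+v_t,\qquad x_0=0, \tag{1}
$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The noises are independent centered isotropic Gaussians with standard deviations at most $\sigma_w$ and $\sigma_v$. The maps $f,g$ need only be measurable. We observe one trajectory $\mathcal Y^i=y_{i,0:T}$ of each source system.

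A predictor $h$ maps a prompt $y_{0:t-1}$ to a possibly random estimate of $y_t$. The loss $\ell$ takes values in $[0,B]$ and is $L_\ell$-Lipschitz in its second argument. Write $\ell_t(h)$ for $\ell(y_t,h(y_{0:t-1}))$, averaged over the internal randomness of $h$. Define
$$
R_h=\frac1{BT}\sum_{t=1}^T\ell_t(h)\in[0,1],\qquad \mathcal L(h)=B\,\mathbb E R_h .
$$
Thus $R_h$ is a function of the trajectory, and $\mathbb E$ is over the target system and its noise. We write $\hat{\mathbb E}$ for the average over the training trajectories in use.

Let $\mathcal A$ be a class of transformers, let $\mathrm{TF}^\star$ minimize $\mathcal L$ over $\mathcal A$, and put
$$
\mathrm{Risk}(h)=\mathcal L(h)-\mathcal L(\mathrm{TF}^\star).
$$
As in [1], minimizers over $\mathcal A$ are assumed to exist.

The theorem of [1] makes two assumptions.

- **Stability.** We have $f(0)=0$ and $g(0)=0$, the map $g$ is $L_g$-Lipschitz, and state trajectories driven by the same noise approach each other at rate $C_\rho\rho^t$.
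- **Robustness.** If the noise is changed at time $\tau$, the resulting change of the prompt alters the loss at time $t$ by at most $\frac{KL_\ell}{t-\tau}\sum_{j=\tau}^{t-1}\|y_j-y_j'\|$ in expectation.

It asserts that, with probability $1-\delta$, the minimizer $\widehat{\mathrm{TF}}$ of $\hat{\mathbb E}R_h$ over $\mathcal A$ satisfies
$$
\mathrm{Risk}(\widehat{\mathrm{TF}})\le 12B\delta+4L_\ell\epsilon+\bar B\sqrt{\frac{\log(4\mathcal N/\delta)}{cMT}}. \tag{2}
$$
Here $\mathcal N$ is a covering number of $\mathcal A$ at a scale proportional to $\epsilon$, and
$$
\bar B=2B+7KL_\ell\Big(\frac{L_gC_\rho\sigma_w}{1-\rho}+\sigma_v\Big)\sqrt{\log(4MT/\delta)}\,\log T .
$$

We allow training to return several transformers.

**Definition 1 (Ensemble).** A *$k$-ensemble* is a predictor for which there are $h_1,\dots,h_k\in\mathcal A$ such that its output on every prompt lies in the convex hull of their outputs.

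The members are fixed before the target system is seen. The way their outputs are combined may depend on the prompt and may be random.

## III. Training Gated Ensembles

### A. The Gate

Given predictors $h_1,\dots,h_k$ and $\beta>0$, the predictor $\mathsf G_\beta(h_1,\dots,h_k)$ follows $h_j$ at time $t$ with probability
$$
p_{t,j}\propto\exp\Big(-\frac{\beta}{BT}\sum_{s<t}\ell_s(h_j)\Big).
$$
These weights are functions of the prompt, so gates can be nested. For $k=2$ the gate stores one scalar. If the loss is convex on the hull of the predictions, the weighted average of the outputs can replace the random choice.

### B. Two Transformers

Suppose each candidate $h$ has a *score* $s_h$, which is a $[0,1]$-valued function of the trajectory, and a penalty $c_h\ge0$. For $\beta\in(0,2]$ and a sample of $M$ trajectories, the *pair rule* minimizes
$$
J(h,h')=\hat{\mathbb E}\Big[\frac{s_h+s_{h'}}2-\frac{\beta}{20}(s_h-s_{h'})^2\Big]+\frac{20(c_h+c_{h'})}{\beta M}. \tag{3}
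$$

Our two-transformer predictor is $\mathsf G_\beta(\hat h,\hat h')$, where $(\hat h,\hat h')$ minimizes (3) over $\mathcal A\times\mathcal A$ with $s_h=R_h$ and $c_h=0$. This is the training loss of [1] for two models, with a bonus for doing well on different trajectories.

### C. More Transformers

This procedure takes a finite set $\mathcal A'\subset\mathcal A$ and a parameter $\beta\ge2$. Let $M'=\lfloor M/2\rfloor$ and $u=\log(3/\delta)$.

1. **Weighting.** Let $\pi_1$ be uniform on $\mathcal A'$. For $i=1,\dots,M'$, define a function $a_i$ of the trajectory and a new probability vector by
$$
a_i=-\frac1\beta\log\sum_h\pi_i(h)e^{-\beta R_h},\qquad
\pi_{i+1}(h)=\pi_i(h)\,\frac{1+e^{\beta(a_i-R_h)(\mathcal Y^i)}}2 .
$$
2. **Sampling.** Draw $i$ uniformly from $\{1,\dots,M'\}$, draw $\lfloor k/2\rfloor$ members independently from $\pi_i$, and combine them by $\mathsf G_{2\beta}$. Repeat this independently $\lceil(M'+2)u\rceil$ times to obtain ensembles $E_1,E_2,\dots$
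3. **Selection.** On $M'$ unused trajectories, apply the pair rule with parameter $2$ to the $E_j$, with scores $R_{E_j}$ and penalties $c_j=\log(j(j+1))$. Combine the two selected ensembles by $\mathsf G_2$.

The result is a $k$-ensemble.

## IV. Theoretical Guarantees

### A. Preliminaries

We measure the class with the distance of [1].

**Definition 2 (Distance and Covering Number).** For $h,h'\in\mathcal A$, let $\mu(h,h')$ be the least constant such that
$$
\|h(y_{0:t-1})-h'(y_{0:t-1})\|\le\mu(h,h')\Big(\max_{s<t}\|w_s\|+\max_{s<t}\|v_s\|\Big)
$$
for all $t\le T$, all admissible systems and all noise sequences. Let $\mathcal N(\mathcal A,\mu,\epsilon)$ be the least size of a subset of $\mathcal A$ that is within $\epsilon$ of every member.

Fix $\epsilon>0$ and $\delta\in(0,1)$, and put
$$
\xi=(\sigma_w+\sigma_v)\big(\sqrt{\max(n,m)}+2\sqrt{\log(2T/\delta)}\big),\qquad N=\mathcal N(\mathcal A,\mu,\epsilon/\xi).
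$$
Let $\mathcal A'$ be a cover of this size. With $u=\log(3/\delta)$ and $H=\log N+u$, define
$$
\Psi_1=\sqrt{\frac HM},\qquad
\Psi_k=\sqrt{\frac{H}{MT}}+\frac{\log N}{M\log k}+\frac uM\quad(k\ge2).
$$
The symbols $C$ and $c$ denote positive absolute constants.

### B. Performance Guarantees

**Theorem 1.** *Let $\mathcal D_{sys}$ be any distribution over systems of the form (1).*

*(a) Take $\beta=\min\{2,\sqrt{320TH/M}\}$. With probability at least $1-\delta$, the two-transformer predictor satisfies*
$$
\mathrm{Risk}\le 3L_\ell\epsilon+5B\sqrt{\frac{H}{MT}}+\frac{20BH}{M}.
$$

*(b) Let $k\ge2$ and $\beta=\min\{\frac18\log k,\sqrt{T\log N/M}\}$. Use the procedure of Section III-C if $\beta\ge2$ and $M\ge2$, and the predictor of part (a) otherwise. With probability at least $1-\delta$, the resulting $k$-ensemble satisfies*
$$
\mathrm{Risk}\le3L_\ell\epsilon+CB\,\Psi_k .
$$

For comparison, Hoeffding's inequality over the $M$ trajectories and a union bound give $\mathrm{Risk}(\widehat{\mathrm{TF}})\le2L_\ell\epsilon+\sqrt2B\Psi_1$. Theorem 3 shows that no single transformer does better in general. A second transformer therefore gains a factor of order $\min\{\sqrt T,\sqrt{M/H}\}$. It attains the rate claimed in (2) once $M\ge TH$. The dynamics enter these bounds only through $N$.

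### C. Proof of the Main Theorem

By rescaling we take $B=1$ in all proofs. Write
$$
\mathrm{smin}_\beta(r_1,\dots,r_k)=-\frac1\beta\log\Big(\frac1k\sum_je^{-\beta r_j}\Big).
$$
This function is increasing in each argument. The first two lemmas are standard.

**Lemma 1.** *On every trajectory,*
$$
R_{\mathsf G_\beta(h_1,\dots,h_k)}\le\mathrm{smin}_\beta(R_{h_1},\dots,R_{h_k})+\frac{\beta}{8T}.
$$

*Proof.* Put $\eta=\beta/T$. Hoeffding's lemma gives
$$
\sum_jp_{t,j}\ell_t(h_j)\le-\frac1\eta\log\sum_jp_{t,j}e^{-\eta\ell_t(h_j)}+\frac\eta8 .
$$
The logarithms telescope when we sum over $t$. Divide by $T$. ∎

**Lemma 2.** *Let $X_1,\dots,X_M\in[-1,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $0<\kappa\le1/2$. With probability at least $1-\delta$,*
$$
\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]\le\sum_i(X_i+\kappa X_i^2)+\frac{\log(1/\delta)}\kappa .
$$

*Proof.* Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$,
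$$
\mathbb E\big[e^{-\kappa X_i-\kappa^2X_i^2}\mid\mathcal F_{i-1}\big]\le e^{-\kappa\mathbb E[X_i\mid\mathcal F_{i-1}]}.
$$
Apply Markov's inequality to the resulting supermartingale. ∎

The next lemma is the reason two models suffice. The gate gains at least twice the bonus used in training, and the surplus pays for the sampling error. Put
$$
\psi(a,b)=\frac{a+b}2-\frac\beta{10}(a-b)^2 .
$$
For $|x|\le1$ we have $\log\cosh x\ge x^2/2-x^4/12\ge\frac25x^2$. Hence, for $a,b\in[0,1]$ and $\beta\le2$,
$$
\mathrm{smin}_\beta(a,b)=\frac{a+b}2-\frac1\beta\log\cosh\frac{\beta(a-b)}2\le\psi(a,b). \tag{4}
$$

**Lemma 3.** *Apply the pair rule to finitely many candidates with $\sum_he^{-c_h}\le1$, and fix a candidate $\star$. With probability at least $1-\delta$,*
$$
\mathbb E\big[\psi(s_{\hat h},s_{\hat h'})-s_\star\big]\le\frac{20\,(2c_\star+\log(1/\delta))}{\beta M}.
$$

*Proof.* Put $\kappa=\beta/20\le1/10$. For a pair $(h,h')$, let $a=s_h-s_\star$, $b=s_{h'}-s_\star$ and
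$$
W_{h,h'}=\psi(s_h,s_{h'})-s_\star=\frac{a+b}2-2\kappa(a-b)^2 .
$$
Since $|a-b|\le1$,
$$
|W|\le\tfrac12|a+b|+\tfrac15|a-b|\le\max(|a|,|b|).
$$
Thus $|W|\le1$ and $W^2\le a^2+b^2$. Expanding (3) gives
$$
2J(h,h')-J(h,\star)-J(\star,h')=\hat{\mathbb E}\big[W+\kappa(a^2+b^2)\big]+\frac{c_h+c_{h'}-2c_\star}{\kappa M}.
$$
The left side is nonpositive at the minimizer. Therefore
$$
\hat{\mathbb E}\big[W_{\hat h,\hat h'}+\kappa W_{\hat h,\hat h'}^2\big]\le\frac{2c_\star-c_{\hat h}-c_{\hat h'}}{\kappa M}. \tag{5}
$$
Now apply Lemma 2 to each pair, with failure probability $\delta e^{-c_h-c_{h'}}$. With probability at least $1-\delta$, all pairs satisfy
$$
\mathbb EW_{h,h'}\le\hat{\mathbb E}\big[W_{h,h'}+\kappa W_{h,h'}^2\big]+\frac{c_h+c_{h'}+\log(1/\delta)}{\kappa M}. \tag{6}
$$
Combine (5) and (6). ∎

Replacing a mixture by $k$ samples from it usually costs an additive error that does not decay with $M$. Doubling $\beta$ removes this error.

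**Lemma 4.** *Let $R,R_1,\dots,R_k$ be i.i.d. in $[0,1]$, with $k\ge4e^{4\beta}$. Then*
$$
\mathbb E\,\mathrm{smin}_{2\beta}(R_1,\dots,R_k)\le-\frac1\beta\log\mathbb Ee^{-\beta R}.
$$

*Proof.* Let $a\in[0,1]$ denote the right side. Put $X_j=e^{\beta(a-R_j)}$ and $Y=\frac1k\sum_jX_j^2$. The left side equals $a-\mathbb E\log Y/(2\beta)$, so it suffices to show that $\mathbb E\log Y\ge0$.

We have $\mathbb EX_j=1$ and $e^{-\beta}\le X_j\le e^\beta$. Let $v=\mathrm{Var}\,X_j$. Then $\mathbb EY=1+v$, $Y\ge e^{-2\beta}$, and
$$
\mathrm{Var}\,Y\le\frac{\mathbb E(X_1^2-1)^2}{k}\le\frac{4e^{2\beta}v}{k}.
$$
Apply $\log z\ge(z-1)-(z-1)^2/z$ to $z=Y/\mathbb EY$. This gives
$$
\mathbb E\log Y\ge\log(1+v)-\frac{e^{2\beta}\,\mathrm{Var}\,Y}{1+v}\ge\log(1+v)-\frac v{1+v}\ge0 .\qquad∎
$$

*Proof of Theorem 1.* We (i) prove part (a), (ii) bound the mean risk of a sampled ensemble, and (iii) show that selection nearly attains this mean.

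**Step (i): Two transformers.**

Let $\Xi=\max_{t<T}\|w_t\|+\max_{t<T}\|v_t\|$. Gaussian concentration gives
$$
\mathbb E\,\Xi\le(\sigma_w+\sigma_v)\big(\sqrt{\max(n,m)}+\sqrt{2\log T}\big)\le\xi ,
$$
and the same bound holds for each fixed system. Given the source systems, $\hat{\mathbb E}\,\Xi$ is a $(\sigma_w+\sigma_v)$-Lipschitz function of standard Gaussians. Hence $\hat{\mathbb E}\,\Xi\le\xi$ with probability at least $1-\delta/2$.

Define $W$ as in Lemma 3, with $s_h=R_h$ and $\star=\mathrm{TF}^\star$. Inequality (5) did not use finiteness, so it holds for the trained pair with right side $0$. By Lemma 2 and a union bound, with probability at least $1-\delta/2$ all pairs from $\mathcal A'$ satisfy
$$
\mathbb EW\le\hat{\mathbb E}[W+\kappa W^2]+\frac{\log(2N^2/\delta)}{\kappa M}\le\hat{\mathbb E}[W+\kappa W^2]+\frac{40H}{\beta M}.
$$

Replace each trained transformer by a nearest element of $\mathcal A'$. Each score changes by at most $L_\ell\epsilon\,\Xi/\xi$. On $[0,1]^2$ the partial derivatives of $\psi$ are positive and sum to one. So $W$ changes by at most the same amount, and $W+\kappa W^2$ by at most $1.2$ times as much. It follows that
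$$
\mathbb EW_{\hat h,\hat h'}\le2.2L_\ell\epsilon+\frac{40H}{\beta M}.
$$
By Lemma 1 and (4),
$$
\mathrm{Risk}\le3L_\ell\epsilon+\frac{40H}{\beta M}+\frac\beta{8T}. \tag{7}
$$
For the stated $\beta$, the last two terms sum to at most $20H/M+2\sqrt{5H/(MT)}$. This proves (a).

Now let $\beta$ be as in (b). If $\beta<2$, then either $\log k<16$ or $\log N/M\le2\sqrt{\log N/(MT)}$. In both cases $H/M\le C\Psi_k$, so (a) implies (b). If $M=1$, then $\Psi_k\ge1$ and there is nothing to prove. From now on assume $\beta\ge2$ and $M\ge2$.

**Step (ii): The mean risk of a sampled ensemble.**

Choose $h_\star\in\mathcal A'$ with $\mathcal L(h_\star)\le\mathcal L(\mathrm{TF}^\star)+L_\ell\epsilon$. Put $r_i=(a_i-R_{h_\star})(\mathcal Y^i)\in[-1,1]$. Since $\pi_{M'+1}(h_\star)\le1$,
$$
\log N\ge\sum_i\log\frac{1+e^{\beta r_i}}2
=\sum_i\Big(\frac{\beta r_i}2+\log\cosh\frac{\beta r_i}2\Big)
\ge\frac\beta2\sum_i\Big(r_i+\frac25r_i^2\Big).
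$$
The last step uses $\log\cosh(\lambda r)\ge\lambda\log\cosh r$ for $\lambda\ge1$, which follows from convexity.

The function $a_i$ depends only on the first $i-1$ source trajectories. Lemma 2 with $\kappa=2/5$ therefore gives, with probability at least $1-\delta/3$,
$$
\frac1{M'}\sum_i\mathbb Ea_i\le\mathcal L(h_\star)+\frac{2\log N}{\beta M'}+\frac{5u}{2M'} .
$$

Condition on the first $M'$ trajectories, and let $\bar{\mathcal L}$ be the mean of $\mathcal L(E_1)$ over the sampling step. From $2\le\beta\le\frac18\log k$ we get $4e^{4\beta}\le4\sqrt k\le\lfloor k/2\rfloor$. Apply Lemmas 1 and 4 for each fixed target trajectory and each $i$, and then average. This yields
$$
\bar{\mathcal L}\le\mathcal L(h_\star)+\frac{2\log N}{\beta M'}+\frac{5u}{2M'}+\frac\beta{4T}. \tag{8}
$$

**Step (iii): Selection.**

A typical sample may be worse than the mean, because an ensemble can have negative excess risk. We show that a rare sample is then good enough to pay its penalty.

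Let $X_j=M'(\bar{\mathcal L}-\mathcal L(E_j))$. These variables are i.i.d., have mean zero, and are at most $M'$. Hence
$$
80\le\mathbb E(X_1+80)_+\le40\sum_{l=0}^{M'+1}\mathbb P\big(X_1>40(l-2)\big).
$$
The numbers $q_l=\max\{2^{-l-1},1/(M'+2)\}$ sum to less than $2$ over this range. So some $l$ satisfies $\mathbb P(X_1>40(l-2))\ge q_l$.

With probability at least $1-e^{-u}=1-\delta/3$, there is then an index $j\le\lceil u/q_l\rceil$ with $X_j>40(l-2)$. This index is among those sampled. It also satisfies $j+1\le2^{l+2}u$, so
$$
20c_j\le40\log(j+1)\le40l+56+40\log u .
$$
Consequently,
$$
\mathcal L(E_j)+\frac{20c_j}{M'}\le\bar{\mathcal L}+\frac{136u}{M'}. \tag{9}
$$

The candidates and the index $j$ are independent of the trajectories used for selection, and $\sum_je^{-c_j}\le1$. By Lemmas 1 and 3 and (4), with probability at least $1-\delta/3$ the output $\hat E$ satisfies
$$
\mathcal L(\hat E)\le\mathcal L(E_j)+\frac{20c_j+10u}{M'}+\frac1{4T}.
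$$
Together with (8) and (9), this gives
$$
\mathrm{Risk}(\hat E)\le L_\ell\epsilon+\frac{2\log N}{\beta M'}+\frac{\beta+1}{4T}+\frac{149u}{M'} .
$$
Since $M'\ge M/3$ and $\beta\ge2$, substituting the value of $\beta$ proves (b). ∎

### D. Low-Dimensional Families of Systems

The terms of $\Psi_k$ that do not decay with $T$ come from systems that training has missed (see Section V). When the family of systems is small, a fixed filter can cap the loss on them.

Put $\zeta=1/(4MT)$. Let $\mathcal P$ be a known finite set of trajectory laws such that the output law of every admissible system is within total variation $\zeta$ of one of them. Put $D=\log(|\mathcal P|/\zeta)>1$.

Call the loss *curved* if predictions lie in a compact convex set on which $a\mapsto e^{-\ell(y,a)/(2B)}$ is concave for every $y$. An example is the squared error after projecting outputs and predictions onto a ball of radius $r$, with $B=4r^2$.

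**Theorem 2.** *There is a predictor $U$, independent of the training data, such that a gated combination of $U$ and two trained transformers satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Risk}\le3L_\ell\epsilon+B\min\Big\{5\sqrt{\frac H{MT}}+C\sqrt{\frac DT}\,\frac HM,\ \ 6\sqrt{\frac DT}\Big\}.
$$
*In particular, $\mathrm{Risk}\le3L_\ell\epsilon+CB\sqrt{DH/(MT)}$ for all $M$ and $T$. For a curved loss, one can achieve $\mathrm{Risk}\le3L_\ell\epsilon+CBDH/(MT)$.*

The filter $U$ is a universal mixture predictor [16]. The gate that attaches it is the asymmetric rule of [17].

*Proof.* For a curved loss, all gates average their inputs. Concavity then replaces Hoeffding's lemma, so Lemma 1 holds without the term $\beta/(8T)$ whenever $\beta\le T/2$.

If $D>T/4$, the claims follow from Theorem 1(a) and $\mathrm{Risk}\le1$. In the curved case use (7) without its last term, with $\beta=1/2$.

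So assume $D\le T/4$. Put $(\lambda,\nu)=(\sqrt{D/T},1)$ in general and $(\lambda,\nu)=(1/2,0)$ in the curved case. Let
$$
\tau=\frac{D}{\lambda T}+\lambda\nu ,
$$
which equals $2\sqrt{D/T}$ and $2D/T$, respectively.

*The filter.* Let $Q$ be the uniform mixture of $\mathcal P$. Let $U$ minimize the conditional expected loss under $Q$ given the prompt, up to an additive error $\lambda\nu/2$. For every $h\in\mathcal A$,
$$
\mathbb E_Q\big[e^{\lambda(\ell_t(U)-\ell_t(h))}\mid y_{0:t-1}\big]\le e^{\lambda^2\nu}.
$$
In general this is Hoeffding's lemma. In the curved case it is the central condition of [18]. To verify it, compare $U$ with $(1-s)U+sh$. Optimality and concavity give
$$
\mathbb E_Q\big[\log\big(1-s+se^{\lambda(\ell_t(U)-\ell_t(h))}\big)\mid y_{0:t-1}\big]\le0 .
$$
Divide by $s$ and let $s\downarrow0$.

Iterating over $t$ and applying Markov's inequality gives $Q(R_U-R_h>\tau)\le e^{-D}$. Under every admissible system, therefore,
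$$
\mathbb P(R_U-R_h>\tau)\le\zeta+|\mathcal P|e^{-D}=2\zeta . \tag{10}
$$

*The outer gate.* For a predictor $G$, put
$$
d_t=\ell_t(G)-\ell_t(U),\qquad V_t=\zeta\prod_{s\le t}e^{\lambda d_s-\lambda^2\nu}.
$$
Let $F$ give weight $p_t=V_{t-1}/(1-\zeta+V_{t-1})$ to $U$ and the rest to $G$. Then
$$
\frac{1-\zeta+V_t}{1-\zeta+V_{t-1}}=1-p_t+p_te^{\lambda d_t-\lambda^2\nu}\le e^{\lambda(\ell_t(G)-\ell_t(F))}.
$$
In the curved case this is concavity. In general it follows from $e^{\lambda d_t-\lambda^2}\le1+\lambda d_t$ and $\ell_t(G)-\ell_t(F)=p_td_t$. Multiplying over $t$ and using $\lambda T\ge1$ gives
$$
R_F\le\min\{R_G+2\zeta,\ R_U+\tau\}. \tag{11}
$$
By (10) and (11), $\mathrm{Risk}(F)\le2\tau+2\zeta\le3\tau$ for every choice of $G$.

*Training.* Let $z_h=(R_h-R_U+\tau)/(8\tau)$, and let $s_h$ be $z_h$ clipped to $[0,1]$. Apply the pair rule on $\mathcal A'$ with these scores and $c_h=\log N$. Take $G=\mathsf G_{\beta/(8\tau)}(\hat h,\hat h')$. We claim that
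$$
\min\big\{\mathrm{smin}_\beta(z_{\hat h},z_{\hat h'}),\tfrac14\big\}\le\psi(s_{\hat h},s_{\hat h'}).
$$
If both $z$ values are at most $1$, this follows from monotonicity and (4). Otherwise one score equals $1$, and $\psi\ge\frac12-\frac15$.

Lemma 1 and (11) now give
$$
R_F\le R_U-\tau+8\tau\,\psi(s_{\hat h},s_{\hat h'})+\frac{\nu\beta}{64\tau T}+2\zeta .
$$
For $h_\star$ as in Step (ii),
$$
R_U-\tau+8\tau s_{h_\star}\le R_{h_\star}+\mathbf 1\{R_U-R_{h_\star}>\tau\}.
$$
Lemma 3 and (10) therefore yield
$$
\mathrm{Risk}(F)\le L_\ell\epsilon+\frac{320\tau H}{\beta M}+\frac{\nu\beta}{64\tau T}+\frac1{MT}.
$$
For the best $\beta\in(0,2]$, this is at most
$$
L_\ell\epsilon+\frac{161\tau H}{M}+2\sqrt{\frac{5\nu H}{MT}} .
$$
In the curved case $\beta=2$, and the gate parameter is $T/(8D)\le T/2$, as required.

Finally, the bound $C\sqrt{DH/(MT)}$ follows from the first entry of the minimum when $H\le M$, and from the second when $H>M$. ∎

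**Linear systems.** Let $f(x)=\mathbf Ax$ and $g(x)=\mathbf Cx$, with common noise levels $\sigma_w,\sigma_v>0$. Suppose that $\|\mathbf C\|\le L_g$ and $\sup_t\|\mathbf A^t\|\le C_\rho$, which allows marginal stability. Then $\mathbb E\|x_t\|^2\le n\sigma_w^2C_\rho^2T$. By the chain rule, the KL divergence between the state-output laws of two such systems is at most
$$
\tfrac12nC_\rho^2T^2\Big(\|\mathbf A-\mathbf A'\|^2+\frac{\sigma_w^2}{\sigma_v^2}\|\mathbf C-\mathbf C'\|^2\Big).
$$
Pinsker's inequality and a volumetric net give
$$
D\le Cn(n+m)\log\big(4nMTC_\rho(1+L_g\sigma_w/\sigma_v)\big).
$$
Here $U$ is computed from a bank of Kalman filters. The factor $1/(1-\rho)$ of (2), which [1] associates with slowly mixing systems, does not appear in $D$.

## V. Systems That Are Hard for Every Ensemble

We use three standard inequalities [19].

- **Pinsker:** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
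- **Bretagnolle–Huber:** $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$.
- **Fano:** if $N$ laws have pairwise KL divergences at most $I$, then no estimator identifies the law with average probability above $(I+\log2)/\log N$.

The hard classes below consist of constant predictors. These are transformers with zero output weights and a bias, and they are robust with $K=0$. The hard systems have $f=0$, so they are stable.

### A. A Counterexample to (2)

Take $n=m=1$, unit noise variances, $g_\pm(x)=\pm|x|$, and $\ell(y,a)=\min\{1,|y-a|\}$. Let $\mathcal A$ consist of the constants $\pm1$.

The function $\varphi(z)=\mathbb E\min\{1,|z+v|\}$ is even and strictly increasing in $|z|$. So on either system, the constant of the wrong sign loses an extra
$$
\gamma=\mathbb E\big[\varphi(|w|+1)-\varphi(|w|-1)\big]>0 .
$$

Let $\mathcal D_\pm$ select $g_+$ with probability $(1\pm\Delta)/2$, where $\Delta=1/(3\sqrt M)$. Even if the source systems are revealed, the KL divergence between the two laws of the training data is
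$$
M\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac13 .
$$
By Pinsker's inequality, any rule picks the worse constant with probability above $1/4$ under one of $\mathcal D_\pm$. Its excess risk is then $\gamma/(3\sqrt M)$, whatever the value of $T$. The right side of (2) is smaller than this when $\delta$ and $\epsilon$ are small and $T$ is large.

The gap in [1] is in Step (i) of its proof, where the Doob martingale reveals only the noise. That argument compares the training loss with the average risk of the $M$ sampled systems. It does not control the difference between this average and $\mathcal L$.

### B. Matching Lower Bounds

**Theorem 3.** *Let $M,T,k\ge1$, $N\ge2k$ and $\delta\le1/8$. There exist an output dimension, a loss with $B=L_\ell=1$, a class of at most $N$ constant predictors, and finitely many distributions over stable systems with the following property. Every possibly randomized procedure that returns a $k$-ensemble satisfies, under one of these distributions,*
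$$
\mathbb P\big(\mathrm{Risk}\ge c\min\{1,\Psi_k\}\big)>\delta .
$$

*Proof.* We first embed discrete sources in (1).

Let $q$ be a probability vector on a finite set $\mathcal X$, and index the output coordinates by $\mathcal X$. Take $n=1$, $f=0$, $\sigma_w=1$ and $\sigma_v=0$. Split $[0,1)$ into consecutive intervals of lengths $q(i)$. Let $\Phi$ be the standard normal distribution function. If $2\Phi(|x|)-1$ lies in interval $i$ at relative position $s\in[0,1)$, put
$$
g(x)=c_0\,s(1-s)\,e_i .
$$
Then $g(0)=0$. For the finitely many $q$ used below, one small $c_0>0$ makes every $g$ 1-Lipschitz.

The index $I(y_t)$ of the largest coordinate is i.i.d. with law $q$ for $t\ge1$. The magnitudes are independent of the indices, and their law does not depend on $q$. Let $\ell(y,a)$ be coordinate $I(y)$ of $a$, clipped to $[0,1]$. A constant predictor $a\in[0,1]^{\mathcal X}$ then has loss $a(I(y_t))$.

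It suffices to give one instance for each term of $\Psi_k$. Put $u'=\log(1/\delta)\ge u/2$.

**Step (i): The square-root term.**

Let $\mathcal X=\{0,1\}^N$ and $a_b(i)=i_b$ for $b=1,\dots,N$. Under $q_b$ the bits are independent and fair, except that bit $b$ has mean $\frac12-\Delta$, where $\Delta\le\frac14$. For $b\ne b'$,
$$
\mathrm{KL}(q_b\|q_{b'})=\Delta\log\frac{1+2\Delta}{1-2\Delta}\le8\Delta^2 .
$$
Let $\mathcal D_b$ be the point mass at the system for $q_b$. An ensemble has excess risk $\Delta(1-\bar p_b)$, where $\bar p_b$ is its weight on $a_b$, averaged over time and over the target trajectory under $\mathcal D_b$. Say that it *fails for $b$* if $\bar p_b\le3/4$. Failure costs at least $\Delta/4$.

Suppose first that $N\ge16$, and take $\Delta^2=\min\{1/16,\log N/(64MT)\}$. Assume that failure has probability at most $\delta$ under every $\mathcal D_b$. Draw an index from the ensemble's weights at a uniformly random time. This identifies $b$ with probability at least $\frac34(1-\delta)>\frac12$. But the source and target trajectories together have KL divergence at most $16MT\Delta^2\le\frac14\log N$, so Fano's inequality bounds that probability by $\frac12$. This contradiction gives the lower bound
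$$
c\min\Big\{1,\sqrt{\frac{\log N}{MT}}\Big\}.
$$

Next take $\Delta^2=\min\{1,u'/M\}/(32T)$ and $b\in\{1,2\}$. The two laws of the target trajectory are within total variation $1/2$, so $\bar p_1+\bar p_2\le3/2$. Every ensemble therefore fails for $1$ or for $2$. The training data have KL divergence at most $u'/4$. By the Bretagnolle–Huber inequality, one of the two failure probabilities is at least $\frac14\delta^{1/4}>\delta$.

This gives the lower bound $c\sqrt{u/(MT)}$ when $u'\le M$. It also covers $N<16$, since then $\log N\le2u'$. When $u'>M$ and $k\ge2$, Step (ii) gives a constant lower bound.

For $k=1$, let $\mathcal D_b$ instead draw $i\sim q_b$ and use the system for the point mass at $i$. Each trajectory now carries a single draw from $q_b$, and a constant predictor ignores its prompt. Both arguments apply with $T$ replaced by $1$. They give $c\min\{1,\Psi_1\}$.

**Step (ii): The remaining terms, for $k\ge2$.**

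We adapt the rare-point construction of [20]. Let $\mathcal X=\{0\}\cup([d]\times[2k])$. For $\omega\in[2k]^d$, define
$$
a_\omega(0)=0,\qquad a_\omega(j,b)=\mathbf 1\{b\ne\omega_j\}.
$$
For each $j$, the distribution $\mathcal D_\omega$ selects with probability $p$ the system for the point mass at $(j,\omega_j)$. Otherwise it selects the system for the point mass at $0$. The predictor $a_\omega$ has zero loss.

Call $j$ *missed* if no member of the ensemble has label $\omega_j$ at $j$. Each missed $j$ adds $p$ to the excess risk, however the outputs are combined.

Draw $\omega$ uniformly. Index $j$ is absent from training with probability $(1-p)^M$. In that case $\omega_j$ is still uniform given the data, and $k$ members cover at most half of its values. So $j$ is missed with probability at least $\frac12(1-p)^M$.

First take $d=\min\{M,\lfloor\log N/\log(2k)\rfloor\}\ge1$ and $p=1/(2M)$. The class has $(2k)^d\le N$ members. The number of missed indices is at most $d$ and has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/7>\delta$. On this event,
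$$
\mathrm{Risk}\ge\frac d{16M}\ge c\min\Big\{1,\frac{\log N}{M\log k}\Big\}.
$$

Next take $d=1$ and $p=\min\{1/2,u'/(4M)\}$. The index is missed with probability at least $\frac12e^{-2pM}\ge\frac12\sqrt\delta>\delta$. On this event, $\mathrm{Risk}\ge c\min\{1,u/M\}$.

In both cases, some fixed $\omega$ attains the averaged probability. ∎

Fix $\delta$, and let $2\le k\le N/2$ and $\log N\ll MT$. Theorems 1 and 3 together show that $k$ transformers attain the rate $\sqrt{\log N/(MT)}$ in the worst case exactly when $\log k\gtrsim\sqrt{T\log N/M}$.

## VI. Conclusion

In the worst case, longer source trajectories do not help a single transformer on unseen systems. They do help two transformers that are compared on the prompt, with no assumption on the dynamics. Further transformers reduce the remaining complexity term by a factor of order $\log k$, and by no more.

These results are statistical. They assume that the training objectives are minimized exactly, and we make no efficiency claim for the weighting step or for the filter in Theorem 2. The hard instances of Theorem 3 have an output dimension that grows with the class. The optimal dependence on $k$ in a fixed dimension remains open.
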